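\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{\Large Sharp Limits on Jointly Convex Estimation\\
of Perturbed Utility Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Fenchel--Young loss of a perturbed utility model is convex when the perturbation is known. To learn the perturbation from a dictionary of $J$ functions, Lin, Yin and Liu use a non-convex bi-level program. We ask how far convexity can be extended to this joint problem. We consider all losses that score $m$ independent choices from a menu of $K$ alternatives, are Fisher consistent at the probability level, and are jointly convex in utilities and dictionary weights. For $m=1$, no such loss exists unless the perturbation is known up to an affine function. For independent analytic dictionaries, existence requires $J\le\binom{m+K-1}{m}-K+1$, and this bound is attained for every $K$ and $m$.

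With two alternatives, the least possible $m$ for such a dictionary is exactly $J$, locally around all but a discrete set of choice probabilities. With three or more alternatives and an irreducibility condition on the Hessians, every admissible loss is a weighted Fenchel--Young loss, and the dictionary elements must differ by rational functions. As a consequence, for $K\ge3$, no $m$ suffices on the whole simplex once the dictionary contains Shannon entropy and three independent splines of the kind used by Lin, Yin and Liu. Two-level nested logit escapes this obstruction. We give explicit losses that are jointly convex in utilities and dissimilarity parameters. They use five choices per menu, or three if only one nest has several alternatives. With unrestricted utilities, two choices never suffice.

\vspace{1em}
\noindent\textbf{Keywords:} Perturbed utility models; Fenchel--Young estimation; Perturbation learning; Multi-observation losses; Nested logit
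\end{abstract}

\section{Introduction}

A perturbed utility model (PUM) generates choice probabilities by maximizing expected utility minus a convex function on the probability simplex \citep{mf2012,fis2015}. This function, the perturbation, determines the substitution patterns. Shannon entropy gives multinomial logit, and a weighted sum of entropies gives nested logit \citep{verboven1996}. In applications the perturbation is seldom known, so it has to be estimated together with the utilities.

\citet{lyl2026} treat both the known and the unknown case. For a known perturbation, they show that the Fenchel--Young loss of \citet{bmn2020} gives a convex and consistent estimator. For an unknown one, they propose Parametric Basis Estimation (PBE), which selects weights on a finite dictionary through a bi-level program. Their consistency theorem requires a global solution of this program, while their algorithm guarantees stationarity. A consistent loss that is convex in both parameter blocks would close the gap. Does such a loss exist, and if it does not, what additional data would make one possible?

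Earlier work shows that noise is the difficulty. When choice probabilities are observed, the first-order conditions are linear in both blocks, and estimation reduces to linear regression or convex programming \citep{berry1994,kwb2011,fmd2024}. With noisy decisions, \citet{ass2018} prove that two particular convex estimators are inconsistent and that inverse optimization is NP-hard in the worst case. Neither result rules out a different convex loss for a given model. Unknown links are usually learned by alternating or non-convex methods \citep{ks2009,nm2020,bew2026}, and the convexity theory of composite losses takes the link as given \citep{rws2012}. Even the nested logit log-likelihood is concave only for fixed dissimilarity parameters \citep{dk1993}. \citet{pm2026} maximize it globally, with a complexity bound that is exponential in the number of free dissimilarities.

The additional data considered here are repeated choices from the same menu, as when several respondents with common parameters answer the same survey question. Losses of several observations were studied by \citet{cfmw2017} and \citet{fmmw2019}. Their lower bounds on the number of observations do not use convexity. They give no restriction in our setting, where the Brier score is already consistent with one choice. Lower bounds that do use convexity, such as those of \citet{ffw2021}, concern the dimension of the prediction.

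In this paper, we study the least number $m$ of choices per menu that permits a jointly convex, Fisher-consistent loss. No smoothness or functional form is imposed on the loss. We prove that one choice is never enough for a nontrivial dictionary. For independent analytic dictionaries we bound the dictionary size in terms of $m$ and the number $K$ of alternatives, and the bound is attained in all cases. With at least $K$ utility coefficients and unrestricted menus, it survives every continuous change of parameters.

We then examine individual dictionaries. For binary choice and independent analytic dictionaries, we find the least $m$ exactly near each choice probability. For $K\ge3$ and irreducible dictionaries, we find all admissible losses. This shows that no $m$ convexifies the entropy-and-spline dictionaries of PBE on the whole simplex, whereas polynomial dictionaries can be convexified. Finally, we construct jointly convex losses for two-level nested logit and show that three choices are exactly what is needed when one nest has several alternatives.

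Section~\ref{sec:found} sets up the problem, and Section~\ref{sec:bound} gives the general lower bound. Sections~\ref{sec:binary}, \ref{sec:multi} and~\ref{sec:nested} treat binary choice, irreducible dictionaries and nested logit. Section~\ref{sec:concl} discusses what remains open. The proofs are in the electronic companion.

\section{Foundations of Joint Estimation}\label{sec:found}

\subsection{Basics}

Let $K\ge2$ and $n=K-1$. We represent a probability vector by $p=(p_1,\dots,p_n)$, with $p_K=1-\sum_{i\le n}p_i$, and write $\Delta^\circ$ for the open simplex. Utilities $V\in\R^n$ are measured relative to alternative $K$. A menu is a matrix $X\in\R^{n\times d}$ of attribute differences, and $V=X\beta$.

A \emph{dictionary} consists of $J\ge2$ functions $\Lambda_1,\dots,\Lambda_J$ of class $C^2$ on $\Delta^\circ$. It is \emph{independent} if no nontrivial linear combination of them is affine. As in PBE, the weights sum to one, so we write
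\[
\Lambda_\omega=\Lambda_1+\omega^\top F,\qquad
F=(F_2,\dots,F_J)^\top,\qquad F_j=\Lambda_j-\Lambda_1 .
\]
The weight $\omega$ ranges over an open convex set $\cW\subset\R^{J-1}$, and $H_\omega:=\nabla^2\Lambda_\omega$ is assumed positive definite on $\Delta^\circ$ for $\omega\in\cW$.

A \emph{domain} is a nonempty open convex set $\Theta\subset\R^n\times\cW$ of points $\theta=(V,\omega)$ at which the first-order condition $V=\nabla\Lambda_\omega(p)$ has a solution $p(\theta)\in\Delta^\circ$. Domains may be arbitrarily small. In particular, lower bounds for sparse models follow by restricting to interior predictions. The surplus $\Omega(\theta)=\sup_{p\in\Delta^\circ}\{p^\top V-\Lambda_\omega(p)\}$ is jointly convex, and
\begin{equation}\label{eq:basic}
\nabla\Omega=(p,-F(p)),\qquad Dp=H_\omega^{-1}\,[\,I,\ -\nabla F\,],
\end{equation}
where $\nabla F$ has columns $\nabla F_j$. The set $U:=p(\Theta)$ is open and connected. The results depend on the dictionary largely through the space
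\[
\cE:=\operatorname{span}\{1,p_1,\dots,p_n,F_2,\dots,F_J\}.
\]

\subsection{Convex Criteria}

Let $\cY_m$ be the set of count vectors of $m$ choices, and let $P_q(y)$ be the multinomial probability of $y\in\cY_m$ under $q$. The functions $q\mapsto P_q(y)$ form the Bernstein basis of the space $\cP_m$ of polynomials of degree at most $m$, and $|\cY_m|=\binom{m+K-1}{m}$. Let $\cP_m^+$ be the set of nonzero polynomials with nonnegative coefficients in this basis.

\begin{definition}[Convex Criterion]\label{def:crit}
A \textbf{convex criterion of order $m$} on $\Theta$ is a family of convex functions $L_y:\Theta\to\R$, $y\in\cY_m$, whose risk $R_q:=\sum_yP_q(y)L_y$ satisfies
\[
\argmin_{\theta\in\Theta}R_q(\theta)=\{\theta\in\Theta:p(\theta)=q\}
\qquad\text{for every }q\in U.
\]
\end{definition}

This is the probability-level Fisher consistency of \citet{lyl2026}, required of both parameter blocks. A loss of ordered choices reduces to a loss of counts by averaging over permutations. A criterion restricts to every smaller domain, and it gives a criterion of every higher order by discarding choices.

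A criterion on $\R^n\times\cW$ yields an estimator in the usual way. For i.i.d.\ bounded menus, the sample average of $L_y(X\beta,\omega)$ is convex and converges pointwise, hence uniformly on compact sets. Its minimizers are therefore consistent whenever the model is correct and the choice probabilities identify $(\beta,\omega)$.

\begin{example}[Polynomial dictionaries]\label{ex:poly}
The Fenchel--Young gap
\[
\Gamma(q,\theta):=\Omega(\theta)+\Lambda_\omega(q)-q^\top V
\]
is jointly convex and nonnegative, and it vanishes exactly when $p(\theta)=q$. To use it, one needs an unbiased estimate of $F(q)$. If every $F_j$ lies in $\cP_m$, the Bernstein coefficients $\widehat F(y)$ provide one \citep{halmos1946}. With $\bar y=(y_1,\dots,y_n)/m$, the loss
\[
L_y(\theta)=\Omega(\theta)-\bar y^\top V+\widehat F(y)^\top\omega
\]
has risk $\Gamma(q,\theta)-\Lambda_1(q)$. It is thus a convex criterion of order $m$.
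\end{example}

\section{A Lower Bound for All Convex Criteria}\label{sec:bound}

\subsection{Structure of a Criterion}

Convexity and consistency force a criterion to be differentiable, with a gradient that depends only on the predicted probabilities. The proof starts from a decomposition of the zero subgradient at a minimizer, as in \citet{ffw2021}.

\begin{lemma}[Gradient Structure]\label{lem:structure}
For every convex criterion there are locally Lipschitz maps $u_y:U\to\R^n$ and $v_y:U\to\R^{J-1}$ such that $\nabla L_y(\theta)=(u_y(p(\theta)),-v_y(p(\theta)))$. They have the following properties.
\begin{enumerate}
\item[(a)] $\sum_yP_p(y)u_y(p)=0$ and $\sum_yP_p(y)v_y(p)=0$ on $U$.
\item[(b)] For almost every $p$, we have $Dv_y=\nabla F^\top Du_y$, and $H_\omega Du_y$ is symmetric and positive semidefinite for all $\omega$ with $(\nabla\Lambda_\omega(p),\omega)\in\Theta$.
\item[(c)] The continuous matrix $M(p):=-\sum_yu_y(p)\nabla_pP_p(y)^\top$ equals $\sum_yP_p(y)Du_y(p)$ almost everywhere. It is nonsingular on a dense open subset of $U$.
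\end{enumerate}
\end{lemma}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\subsection{The Bound}

By Lemma~\ref{lem:structure}, the derivatives of the functions $L_y$ in a fixed parameter direction solve a linear differential system. A solution is locally determined by its $|\cY_m|$ initial values, which limits the number of directions that a criterion can distinguish.

\begin{theorem}[Sharp Bound on Dictionary Size]\label{thm:bound}
Suppose a convex criterion of order $m$ exists on some domain.
\begin{enumerate}
\item[(i)] Every nonempty open subset of $U$ contains a ball on which $\cE$ has dimension at most $\binom{m+K-1}{m}$.
\item[(ii)] If $m=1$, every $F_j$ is affine on $U$.
\item[(iii)] If the dictionary is independent and real analytic, then
\begin{equation}\label{eq:bound}
J\le\binom{m+K-1}{m}-K+1 .
\end{equation}
\end{enumerate}
For all $K,m\ge2$, some independent analytic dictionary attains equality in Eq.~\eqref{eq:bound} and has a convex criterion of order $m$ on $\R^n\times\cW$.
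\end{theorem}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

For $m=1$ the right side of Eq.~\eqref{eq:bound} equals one, which is the fixed-perturbation case. Thus the convexity result of \citet{lyl2026} cannot be extended to even one unknown shape parameter, whatever loss is used and however small the domain.

\subsection{Other Menus and Other Parameters}

One might try to avoid the bound by letting the loss depend on the attributes, by coupling different menus, or by changing parameters. In the next statement, a loss is \emph{consistent} if, whenever the true probabilities at its menus are interior and generated by the model, its expectation is minimized exactly at the parameters that reproduce them.

\begin{proposition}[Scope of the Bound]\label{prop:scope}
\leavevmode
\begin{enumerate}
\item[(a)] Let the stacked menus $X_1,\dots,X_T$ have rank $nT$. Suppose a loss of $m$ independent choices from each menu is consistent and convex on an open convex set of parameters $(\beta,\omega)$ that give interior probabilities. Then a convex criterion of order $m$ exists near each point $(X_1\beta,\omega)$.
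\item[(b)] Let the dictionary be independent and analytic, and let $d\ge K$. Let $\tau$ be a homeomorphism from a nonempty open set $O\subset\R^d\times\cW$ onto an open convex subset of $\R^{d+J-1}$. Suppose that for every menu $X\in\R^{n\times d}$ some loss of $m$ choices is consistent on $O$ and convex in $\tau(\beta,\omega)$. Then Eq.~\eqref{eq:bound} holds.
\end{enumerate}
\end{proposition}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\section{The Exact Order for Binary Choice}\label{sec:binary}

For $K=2$, Eq.~\eqref{eq:bound} reads $m\ge J$. Example~\ref{ex:poly} might suggest that only polynomial dictionaries attain this bound. Locally, every independent analytic dictionary does. Let $\kappa(p_0)$ be the largest order of vanishing at $p_0$ of a nonzero element of $\cE$.

\begin{theorem}[Binary Choice]\label{thm:binary}
Let $K=2$, and let the dictionary be independent and analytic.
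\begin{enumerate}
\item[(i)] For $p_0\in(0,1)$, a convex criterion of order $m$ exists on some domain with $p_0\in U$ if and only if $m\ge\kappa(p_0)$. Moreover, $\kappa\ge J$, with equality outside a discrete subset of $(0,1)$.
\item[(ii)] For $0<a<b<1$, a convex criterion of some finite order exists on the domain
\[
\{(V,\omega):\omega\in\cW,\ \Lambda_\omega'(a)<V<\Lambda_\omega'(b)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The construction adapts the integral representation of binary proper scoring rules \citep{schervish1989}. Up to a term free of $\theta$, the risk is
\begin{equation}\label{eq:integral}
\int_q^{p(\theta)}\{V-\Lambda_\omega'(x)\}\,\mu(x,q)\,dx
\end{equation}
for a positive weight $\mu$. The choice $\mu\equiv1$ gives the Fenchel--Young gap. We obtain $\mu$ from a differential equation satisfied by the dictionary, in such a way that the part of Eq.~\eqref{eq:integral} that depends on $\theta$ becomes a polynomial in $q$.

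\section{Rigidity with Three or More Alternatives}\label{sec:multi}

\subsection{Classification of Criteria}

When $n\ge2$, the symmetry condition in Lemma~\ref{lem:structure}(b) is a real restriction. It has the same form as the compatibility condition between a flux and an entropy in conservation laws \citep{fl1971}, and here it must hold for all dictionary elements at once.

\begin{definition}[Irreducible Dictionary]
A dictionary is \textbf{irreducible at $p$} if the only matrices $A$ for which every $\nabla^2\Lambda_j(p)A$ is symmetric are the multiples of the identity.
\end{definition}

\begin{theorem}[Weighted Fenchel--Young Form]\label{thm:rigid}
Let $K\ge3$, and let the dictionary be irreducible almost everywhere on $U$. The convex criteria of order $m$ on $\Theta$ are exactly the families
\begin{equation}\label{eq:wfy}
L_y(\theta)=\lambda_y\Omega(\theta)-a_y^\top V+b_y^\top\omega+c_y
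\end{equation}
for which $\lambda(q):=\sum_yP_q(y)\lambda_y$ belongs to $\cP_m^+$ and
\begin{equation}\label{eq:unbiased}
\sum_yP_q(y)a_y=\lambda(q)q,\qquad
\sum_yP_q(y)b_y=\lambda(q)F(q)\qquad(q\in U).
\end{equation}
Hence a criterion of order $m$ exists if and only if $\lambda\cE\subset\cP_m$ on $U$ for some $\lambda\in\cP_m^+$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\subsection{Additive and Tree-Structured Dictionaries}

PBE dictionaries contain leaf-level composites $\sum_{i=1}^Kh_j(p_i)$, possibly together with nest-level terms. Adding elements preserves irreducibility, so it suffices to examine the leaf level.

\begin{lemma}[A Test for Irreducibility]\label{lem:irr}
Suppose the dictionary contains the composites of $h_1,\dots,h_r$, with $h_1''>0$. Put $\gamma:=(h_2'',\dots,h_r'')/h_1''$. If the points $\gamma(p_1),\dots,\gamma(p_K)$ are distinct and do not all lie on one line, then the dictionary is irreducible at $p$.
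\end{lemma}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\begin{corollary}[Additive Dictionaries]\label{cor:additive}
Let $J,K\ge3$ with $(J,K)\ne(3,3)$. Let $\Lambda_j=\sum_ih_j(p_i)$, where the $h_j$ are analytic on $(0,1)$ and have positive, linearly independent second derivatives. The following hold on every domain.
\begin{enumerate}
\item[(i)] A convex criterion of some order exists if and only if every $h_j-h_1$ is a rational function.
\item[(ii)] Every convex criterion has order at least $J$. Order $J$ is attainable if and only if every $h_j-h_1$ is a polynomial of degree at most $J$.
\item[(iii)] If the $h_j$ vanish at $0$ and $1$ and have equal integrals, as in the PBE normalization, the order is at least $J+1$. This is attained when $h_j''(x)\propto x^{j-1}(1-x)^{J-j}$.
\end{enumerate}
\end{corollary}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

Thus larger menus do not reduce the required order for these additive dictionaries, although Eq.~\eqref{eq:bound} alone would allow them to.

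\begin{corollary}[Entropy and Splines]\label{cor:spline}
Let $K\ge3$. Suppose the dictionary contains a positive multiple of $\sum_ip_i\log p_i$ and the composites of three further primitives. Suppose the second derivatives of these three are positive, continuous, linearly independent, and piecewise quadratic with finitely many pieces. Then there is a point $p^*\in\Delta^\circ$ such that no convex criterion of any order exists on any domain with $p^*\in U$.
\end{corollary}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The Swissmetro dictionary of \citet{lyl2026} consists of Shannon entropy and four primitives whose derivatives are cubic splines. Corollary~\ref{cor:spline} covers its additive and tree-structured versions provided three of these splines are linearly independent, which identification of the weights already requires. With the polynomial primitives of Corollary~\ref{cor:additive}(iii), an additive dictionary of the same size can be estimated by one convex program from six choices per menu, and five are not enough.

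\section{Jointly Convex Estimation of Nested Logit}\label{sec:nested}

Theorem~\ref{thm:rigid} fails without irreducibility, and nested logit is a counterexample. Partition the alternatives into at least two nests, at least one of which is \emph{nontrivial}, meaning that it has more than one alternative. Write $s(i)$ for the nest of $i$ and $p_s=\sum_{i\in s}p_i$. Each nontrivial nest has a free dissimilarity $\omega_s>0$, and singletons have $\omega_s=1$. The perturbation is
\[
\Lambda_\omega(p)=\sum_sp_s\log p_s+\sum_s\omega_s\sum_{i\in s}p_i\log\frac{p_i}{p_s}.
\]
It is affine in $\omega$, and its coefficients are not rational in $p$. With inclusive values $z_s=\omega_s\log\sum_{i\in s}e^{V_i/\omega_s}$, the nest probabilities are proportional to $e^{z_s}$. The conditional probability of $i\in s$ is $\pi_i=e^{(V_i-z_s)/\omega_s}$.

For two choices $i$ and $j$, define
\[
\Psi_s(i,j):=\omega_s\,\mathbf 1\{i,j\in s\}\left(\frac{\mathbf 1\{i=j\}}{\pi_i}-1\right).
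\]
This is the standard collision estimator of a chi-square divergence, multiplied by $\omega_s$. If $s$ is the only nontrivial nest, we score three choices $i_1,i_2,i_3$ by
\begin{equation}\label{eq:nl3}
L=\Psi_s(i_1,i_2)-\mathbf 1\{i_1=i_2\in s\}\log p_{s(i_3)} .
\end{equation}
In general, we score five choices by
\begin{equation}\label{eq:nl5}
\begin{aligned}
L={}&\sum_s\{\Psi_s(i_1,i_2)+\Psi_s(i_3,i_4)\}\\
&-\sum_{s\ne s'}\mathbf 1\{i_1=i_2\in s,\ i_3=i_4\in s',\ i_5\in s\cup s'\}
\log\frac{p_{s(i_5)}}{p_s+p_{s'}} .
\end{aligned}
\end{equation}

\begin{theorem}[Two-Level Nested Logit]\label{thm:nested}
Let $\Theta=\R^n\times\cW$, where $\cW$ is a nonempty open convex set of positive dissimilarities.
\begin{enumerate}
\item[(i)] Eq.~\eqref{eq:nl5} defines a convex criterion of order five. If exactly one nest is nontrivial, Eq.~\eqref{eq:nl3} defines a convex criterion of order three.
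\item[(ii)] No convex criterion of order two exists on $\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The nest-level log-loss contains the concave term $-z_s$. Both criteria use this term only after two identical choices in nest $s$, and in that event $\omega_s/\pi_i$ supplies enough curvature to offset it. For the Swissmetro topology, with two transit modes in one nest and the car outside it, the least order is exactly three.

\section{Concluding Remarks}\label{sec:concl}

Joint convexity in utilities and perturbation weights requires repeated choices. For independent analytic dictionaries in binary choice, it locally requires one choice per dictionary element at all but isolated probabilities. For irreducible dictionaries on larger menus, it also requires rational differences between the elements. When menus are replicated, these results favor polynomial dictionaries over spline dictionaries.

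The lower bounds concern exactly consistent convex losses. They do not imply computational hardness, and they do not cover two-step estimators or convex programs with auxiliary parameters shared across observations. We make no efficiency claim for the losses constructed here.

Two cases remain open. For $K\ge3$, we have not classified additive dictionaries with $J=2$, or those with $J=K=3$ that are not irreducible. For nested logit with several nontrivial nests, we have located the least order only between three and five.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC-\arabic{equation}}

\begin{center}\Large
Electronic Companion for\\
\textbf{Sharp Limits on Jointly Convex Estimation of Perturbed Utility Models}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:structure}}

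Fix a closed ball in $\Theta$. On it, the functions $L_y$ and $p$ are Lipschitz, and the probabilities $P_{p(\theta)}(y)$ are bounded away from zero. Take $\theta,\theta'$ in the ball, with choice probabilities $p,p'$. Since $\theta$ minimizes $R_p$, the subdifferential sum rule gives $g_y\in\partial L_y(\theta)$ with $\sum_yP_p(y)g_y=0$. Put
\[
\delta_y:=L_y(\theta')-L_y(\theta)-g_y^\top(\theta'-\theta)\ge0 .
\]
Using $R_{p'}(\theta')\le R_{p'}(\theta)$, we obtain
\[
\sum_yP_p(y)\delta_y=R_p(\theta')-R_p(\theta)
\le\sum_y\{P_p(y)-P_{p'}(y)\}\{L_y(\theta')-L_y(\theta)\}
\le C\|\theta'-\theta\|^2 .
\]
Hence $0\le\delta_y\le C'\|\theta'-\theta\|^2$ uniformly on the ball. A convex function with such a bound is differentiable and has a locally Lipschitz gradient.

Now let $\theta,\theta'$ be any points of $\Theta$ with $p=p'$. The equality in the last display gives $\delta_y=0$. Then $g_y$ is also a subgradient at $\theta'$, so $\nabla L_y(\theta')=\nabla L_y(\theta)$. This defines $u_y$ and $v_y$ and proves (a). They are locally Lipschitz because $p\mapsto(\nabla\Lambda_\omega(p),\omega)$ is $C^1$ for fixed $\omega$.

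By Rademacher's theorem, $u_y$ and $v_y$ are differentiable at almost every $p$. At every $\theta$ with $p(\theta)$ equal to such a point, Eq.~\eqref{eq:basic} gives
\[
\nabla^2L_y=\begin{pmatrix}Du_y\\-Dv_y\end{pmatrix}H_\omega^{-1}\,[\,I,\ -\nabla F\,].
\]
This matrix is symmetric and positive semidefinite. The same therefore holds for its block $S_y:=Du_yH_\omega^{-1}$ and for $H_\omega Du_y=H_\omega S_yH_\omega$. Comparing the off-diagonal blocks gives $Dv_yH_\omega^{-1}=\nabla F^\top S_y$. This proves (b).

Differentiating (a) gives the formula for $M$. Suppose $M$ is singular on a nonempty open set. Fix $\omega$ and an open ball $B$ of utilities such that $B\times\{\omega\}\subset\Theta$ is mapped into that set, and put $f:=\sum_yL_y(\cdot,\omega)$. Because each $S_y$ is positive semidefinite, $\nabla^2f=\sum_yS_y$ has the same kernel as $\sum_yP_p(y)S_y=MH_\omega^{-1}$. Thus $\det\nabla^2f=0$ almost everywhere on $B$. By the area formula, $\nabla f(B)$ has measure zero.

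However, $\nabla f$ is injective on $B$. If $\nabla f(V)=\nabla f(V')$, then $f$ is affine on $[V,V']$, and so is each of its convex summands. The risk $R_{p(V,\omega)}$ is then affine on this segment and has zero gradient at $V$, so $V'$ also minimizes it. Consistency gives $p(V',\omega)=p(V,\omega)$, and hence $V'=V$. By invariance of domain, $\nabla f(B)$ is open. This contradiction proves (c).

\subsection{Proof of Theorem~\ref{thm:bound}}

For a direction $(\dot V,\dot\omega)$, define
\[
E(p):=\dot V^\top p-\dot\omega^\top F(p),\qquad
w_y(p):=\dot V^\top u_y(p)-\dot\omega^\top v_y(p).
\]
Up to a constant, every element of $\cE$ has this form. Lemma~\ref{lem:structure} gives
\begin{equation}\label{eq:w}
\sum_yP_p(y)w_y=0,\qquad
Dw_y=\nabla E^\top Du_y,\qquad
\nabla E^\top M=-\sum_yw_y\nabla_pP_p(y)^\top .
\end{equation}
The second identity holds almost everywhere. The third follows by differentiating the first, and it holds everywhere by continuity.

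Take a closed ball $B\subset U$, centered at $p_0$, on which $M$ is nonsingular. Write $w=(w_y)_y$. By Eq.~\eqref{eq:w}, we have $\|\nabla E\|\le C\|w\|$ on $B$, and therefore $\|Dw\|\le C'\|w\|$ almost everywhere on $B$. Thus $\log(\|w\|+\varepsilon)$ is $C'$-Lipschitz on $B$ for every $\varepsilon>0$. If $w(p_0)=0$, letting $\varepsilon\downarrow0$ shows that $w=0$ on $B$, so $E$ is constant on $B$.

The linear map $(\dot V,\dot\omega)\mapsto w(p_0)$ takes values in a hyperplane of $\R^{\cY_m}$, and its kernel gives only functions $E$ that are constant on $B$. Modulo constants, $\cE$ therefore has dimension at most $|\cY_m|-1$ on $B$. By Lemma~\ref{lem:structure}(c), every nonempty open subset of $U$ contains such a ball. This proves (i).

For $m=1$, the bound in (i) is $K$, the dimension of the affine functions. Hence $\nabla^2F_j=0$ on a dense subset of $U$, and (ii) follows by continuity and connectedness. For an independent analytic dictionary, $\cE$ has dimension $K+J-1$ on every ball, which proves (iii).

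For sharpness, let $\Lambda_1=\sum_ip_i\log p_i$, and let $F_2,\dots,F_J$ be a basis of $\cP_m$ modulo affine functions. Scale the $F_j$ down until every $\Lambda_1+F_j$ has a positive definite Hessian, and let $\cW$ correspond to strictly positive weights. The entropy term keeps all predictions interior. This dictionary is independent and attains Eq.~\eqref{eq:bound}, and Example~\ref{ex:poly} supplies the criterion.

\subsection{Proof of Proposition~\ref{prop:scope}}

\paragraph{Part (a).}
Fix a parameter value with choice probabilities $q^1,\dots,q^T$. By the rank condition, there is an affine map $\beta(V,\omega)$ passing through this parameter such that
\[
X_1\beta=V,\qquad X_t\beta=\nabla\Lambda_\omega(q^t)\quad(t\ge2).
\]
Along this map, the probabilities at menus $2,\dots,T$ stay fixed. Substitute the map into the loss and average over the choices at those menus. On a small ball, the result satisfies Definition~\ref{def:crit}.

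\paragraph{Part (b).}
We use the local fundamental theorem of projective geometry \citep{shiffman1995,afm2012}. It states that a continuous injective map from an open ball in $\R^k$ into $\R^k$, with $k\ge2$, is the restriction of a projective transformation if it sends collinear points to collinear points.

Let $(\beta,\omega)\in O$, and consider the line through this point with direction $(\dot\beta,\dot\omega)$, where $\beta$ and $\dot\beta$ are linearly independent. For every $q\in\Delta^\circ$ there are menus $X$ with
\[
X\beta=\nabla\Lambda_\omega(q),\qquad X\dot\beta=\nabla F(q)\dot\omega .
\]
For each such pair $(q,X)$, the affine space $\{(\beta',\omega'):X\beta'=\nabla\Lambda_{\omega'}(q)\}$ contains the line.

Suppose a direction $(\beta^*,\omega^*)$ is common to all these spaces. Since $X$ is arbitrary on a complement of $\operatorname{span}\{\beta,\dot\beta\}$, we must have $\beta^*=\alpha\beta+\alpha'\dot\beta$. Then $\alpha\Lambda_\omega+(\alpha'\dot\omega-\omega^*)^\top F$ has zero gradient. Independence gives $\alpha=0$ and $\omega^*=\alpha'\dot\omega$. Thus the part of the line in $O$ is an intersection of sets of risk minimizers.

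The image of this set under $\tau$ is convex and homeomorphic to a subset of a line, so it lies in a line. The lines considered are dense among all lines meeting $O$. By continuity, $\tau$ preserves collinearity, and it is therefore projective on a ball.

Let $\bar\omega\in\R^J$ be the full weight vector. On that ball, $\tau$ is an invertible affine function of $(\beta,\bar\omega)/\nu$, where $\nu=a^\top\beta+b^\top\bar\omega$ is positive. Choice probabilities are unchanged by a positive rescaling of $(\beta,\bar\omega)$. Hence the losses are convex and consistent on an open subset of the hyperplane $\nu=1$.

If $a=0$, take $X$ of rank $n$ and let $\bar\omega$ vary subject to $b^\top\bar\omega=1$. If $a\ne0$, take $X$ such that $X$ and $a^\top$ together have rank $K$, and let $\bar\omega$ vary with its sum fixed. In both cases, $\beta$ can be chosen as an affine function of $(V,\bar\omega)$ that passes through a point of the open subset and satisfies $X\beta=V$ and $\nu=1$. This gives a convex criterion for a family whose $J-1$ directions are analytic and independent modulo affine functions. Theorem~\ref{thm:bound}(i) gives Eq.~\eqref{eq:bound}.

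\subsection{Proof of Theorem~\ref{thm:binary}}

Since $\dim\cE=J+1$, some nonzero element vanishes to order at least $J$ at any given point. Higher order is possible only at zeros of the Wronskian of a basis. This Wronskian is analytic and not identically zero, so its zeros are isolated.

\paragraph{Necessity.}
Suppose a criterion has order $m<\kappa(p_0)$. Choose a nonconstant $E\in\cE$ with $E'(q)=O(|q-p_0|^m)$, and define $w$ as in Eq.~\eqref{eq:w}. Since $u_y'$ is locally bounded,
\[
\sum_yP_q(y)w_y(p_0)=\sum_yP_q(y)\{w_y(p_0)-w_y(q)\}=O(|q-p_0|^{m+1}).
\]
The left side belongs to $\cP_m$, so it vanishes identically, and $w(p_0)=0$.

For $K=2$, Lemma~\ref{lem:structure} gives $0\le P_p(y)u_y'\le M$. Hence $|w_y'|\le C|E'|M\le C'\|w\|$ almost everywhere near $p_0$, even if $M(p_0)=0$. As before, $w=0$ near $p_0$, and so $E'M=0$ there. Since $M\ne0$ on a dense set, $E$ is constant near $p_0$. This is impossible for a nonconstant analytic function.

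\paragraph{A sufficient condition.}
Let $I\subset(0,1)$ be a compact interval with $p_0$ in its interior. Put $f_1=1$ and $f_j=F_j'$ for $j\ge2$. Suppose that $\mu(x,q)=\sum_yP_q(y)\mu_y(x)$, where the $\mu_y$ are continuous and positive on $I$. Suppose also that each function
\[
T_j(q):=\int_{p_0}^qf_j(x)\mu(x,q)\,dx
\]
agrees on $I$ with a polynomial $\sum_yP_q(y)t_{jy}$ in $\cP_m$. Define
\[
L_y(\theta):=\max_{\xi\in I}\int_{p_0}^{\xi}\{V-\Lambda_\omega'(x)\}\mu_y(x)\,dx
-t_{1y}V+\sum_{j\ge2}t_{jy}\omega_j .
\]
This is a maximum of affine functions of $\theta$, so it is convex. The integrand has the sign of $p(\theta)-x$. If $p(\theta)\in I$, the maximum is therefore attained at $\xi=p(\theta)$ for every $y$. The risk then equals Eq.~\eqref{eq:integral} minus $\int_{p_0}^q\Lambda_1'(x)\mu(x,q)\,dx$. Eq.~\eqref{eq:integral} is zero if $p(\theta)=q$ and positive otherwise. We thus have a criterion on the domain of all $\theta$ for which $p(\theta)$ is interior to $I$.

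\paragraph{Weights from differential operators.}
Let $D$ denote differentiation. Given smooth functions $c_0,\dots,c_l$, define
\begin{equation}\label{eq:ak}
a_k:=\sum_{i=0}^k(-1)^i\binom{l-k+i}{i}D^ic_{l-k+i},\qquad
\mu(x,q):=\sum_{k=0}^la_k(x)\frac{(q-x)^k}{k!}.
\end{equation}
Cauchy's formula for repeated integration, together with the identity
\[
c\,D^kf=\sum_{i=0}^k(-1)^i\binom kiD^{k-i}(fD^ic),
\]
gives
\begin{equation}\label{eq:T}
D^{l+1}T_j=\sum_{k=0}^lD^{l-k}(a_kf_j)=\sum_{i=0}^lc_iD^if_j .
\end{equation}
If $l\ge\kappa(x)$, no nontrivial combination of the $f_j$ vanishes to order $l$ at $x$. The $J\times l$ matrix $(D^if_j(x))_{j\le J,\,i<l}$ then has rank $J$. Wherever it has this rank, its Moore--Penrose inverse is a smooth right inverse.

\paragraph{Sufficiency in part (i).}
Take $l=m=\kappa(p_0)$. Near $p_0$, the right inverse gives smooth functions $\tilde c_i$ with $\tilde c_l=1$ and $\sum_i\tilde c_iD^if_j=0$ for all $j$. Put $c_i=g\tilde c_i$ for a polynomial $g$. By Eq.~\eqref{eq:T}, every $T_j$ lies in $\cP_m$.

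By Eq.~\eqref{eq:ak}, $a_k$ equals $(-1)^k\binom lkD^kg$ plus terms involving lower derivatives of $g$. We can therefore choose the derivatives of $g$ at $p_0$ successively so that $a_0(p_0)=1$ and $a_k(p_0)=0$ for $k\ge1$. Then $\mu(p_0,\cdot)\equiv1$, and all its Bernstein coefficients equal one. They remain positive for $x$ in a small interval $I$, so the sufficient condition holds.

\paragraph{Part (ii).}
Let $I=[a,b]$ and $l=\max_I\kappa$, which is finite. Choose polynomials $\rho_j$ that approximate $D^lf_j$ in $C^l(I)$. Set $c_l=1$, and use the right inverse to solve
\[
\sum_{i<l}c_iD^if_j=\rho_j-D^lf_j\qquad(j=1,\dots,J).
\]
As the approximation improves, $c_0,\dots,c_{l-1}$ tend to zero in $C^l(I)$. Hence $a_0=1$, and the other $a_k$ tend to zero uniformly. The degree-$l$ Bernstein coefficients of $\mu(x,\cdot)$ are therefore eventually positive on $I$. They stay positive in every higher degree, since degree elevation takes convex combinations. Finally, $D^{l+1}T_j=\rho_j$, so the $T_j$ are polynomials. The sufficient condition holds for all large $m$.

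\subsection{Proof of Theorem~\ref{thm:rigid}}

Consider a convex criterion. For almost every $p$, Lemma~\ref{lem:structure}(b) shows that $H_\omega Du_y$ is symmetric for an open set of weights $\omega$. Since $H_\omega$ is affine in $\omega$, every $\nabla^2\Lambda_j\,Du_y$ is symmetric. By irreducibility, $Du_y$ is almost everywhere a nonnegative multiple of the identity.

On a box in $U$, the $i$th component of the Lipschitz map $u_y$ therefore depends only on $p_i$. The derivatives of the first two components agree for almost every $(p_1,p_2)$, so they are constant. This step uses $n\ge2$. As $U$ is connected, $u_y=\lambda_yp-a_y$ with $\lambda_y\ge0$.

It follows that $Dv_y=\lambda_y\nabla F^\top$, so $v_y=\lambda_yF-b_y$. Comparison with Eq.~\eqref{eq:basic} gives Eq.~\eqref{eq:wfy}. Lemma~\ref{lem:structure}(a) is now Eq.~\eqref{eq:unbiased}, and Lemma~\ref{lem:structure}(c) shows that $\lambda\ne0$.

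Conversely, a family satisfying the stated conditions is convex. Up to a term free of $\theta$, its risk is $\lambda(q)\Gamma(q,\theta)$. Since $\lambda>0$ on $\Delta^\circ$, it is a criterion. The last assertion of the theorem follows by expanding $\lambda(q)q$ and $\lambda(q)F(q)$ in the Bernstein basis.

\subsection{Proof of Lemma~\ref{lem:irr}}

Identify the tangent space with $T=\{\xi\in\R^K:\sum_i\xi_i=0\}$. Equip $\R^K$ with the inner product $\langle\xi,\eta\rangle=\sum_ih_1''(p_i)\xi_i\eta_i$. The unit normal $\nu$ to $T$ has entries proportional to $1/h_1''(p_i)$, all of which are nonzero. Let $\Pi$ be the orthogonal projection onto $T$, and put
\[
G_j:=\operatorname{diag}\bigl(h_j''(p_i)/h_1''(p_i)\bigr),\qquad
S_j:=\Pi G_j|_T,\qquad \eta_j:=\Pi G_j\nu .
\]
The Hessian of the $j$th composite is the form $\langle\cdot,S_j\cdot\rangle$. A map $A$ that is symmetric for all these forms is self-adjoint and commutes with every $S_j$. It then commutes with the commutators, which are given by
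\[
(S_jS_k-S_kS_j)\xi=\eta_k\langle\eta_j,\xi\rangle-\eta_j\langle\eta_k,\xi\rangle .
\]

If $\eta_j$ and $\eta_k$ are linearly independent, the range of this commutator is the plane that they span. On that plane, the commutator is a nonzero multiple of a quarter turn. Hence $A$ preserves the plane and, being self-adjoint, is scalar on it. Since the points $\gamma(p_i)$ are not collinear, such an independent pair exists. Let $\alpha$ be the resulting scalar and $T_0:=\ker(A-\alpha I)$. Every other $\eta_l$ is either parallel to $\eta_j$ or forms an independent pair with it, so all $\eta_l$ lie in $T_0$.

The space $T_0$ is invariant under each $S_l$. Consequently $T_0\oplus\R\nu$ is invariant under each $G_l$. Since the points $\gamma(p_i)$ are distinct, every diagonal matrix is a polynomial in the $G_l$. Applying these matrices to $\nu$ shows that $T_0\oplus\R\nu=\R^K$. Thus $A=\alpha I$.

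\subsection{Proof of Corollary~\ref{cor:additive}}

\paragraph{Irreducibility.}
The curve $\gamma$ is analytic and nonconstant, and any two coordinates of $p$ vary freely. The points $\gamma(p_i)$ are therefore distinct for almost every $p$. They are not collinear exactly when the matrix $(h_j''(p_i))$ has rank at least three. By analyticity, it suffices to find one $p$ with this property.

If $K\ge4$, then $p_1,p_2,p_3$ can be chosen freely in $(0,1/4)$, and linear independence gives such a point. If $K=3$, then $J\ge4$. In this case the span of the $h_j''$ contains functions that vanish at $1/3$ to orders $0$, $k$ and $l$, with $2\le k<l$. Their determinant at $p_i=1/3+t\xi_i$ is a nonzero multiple of
\[
t^{k+l}\det[\,1,\ \xi_i^k,\ \xi_i^l\,]+O(t^{k+l+1}).
\]
For $\xi=(\varepsilon,1,-1-\varepsilon)$, the last determinant equals $(-1-\varepsilon)^l-(-1-\varepsilon)^k+O(\varepsilon^2)$. Its derivative at $\varepsilon=0$ is $(-1)^ll-(-1)^kk\ne0$, so it does not vanish identically. Thus Lemma~\ref{lem:irr} and Theorem~\ref{thm:rigid} apply on every domain.

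\paragraph{Part (i).}
Let $\mathcal D:=\operatorname{span}\{h_j-h_1\}$ and $F_h:=\sum_ih(p_i)$. If a criterion of order $m$ exists, then $\lambda F_h\in\cP_m$ for every $h\in\mathcal D$. This holds on $U$, and hence on $\Delta^\circ$ by analyticity. Since $\partial_1\partial_2F_h=h''(p_K)$, the function $h''$ is rational.

Varying $p_1$ and $p_2$ with their sum $c$ fixed shows that $h(x)+h(c-x)$ is rational. The partial fraction expansion of its second derivative therefore has no terms of order one or two. Choose $c$ not equal to a sum of two poles of $h''$, so that $h''(x)$ and $h''(c-x)$ have no common pole. Then $h''$ has no such terms either, and $h$ is rational.

Conversely, suppose all elements of $\mathcal D$ are rational, with least common denominator $Q$. After a change of sign, $Q=x^k(1-x)^l\widetilde Q$ with $\widetilde Q>0$ on $[0,1]$. By Bernstein's theorem, a polynomial that is positive on $[0,1]$ is a nonnegative combination of products $x^i(1-x)^j$. Since $1-p_i$ is the sum of the other coordinates, $\lambda:=\prod_iQ(p_i)$ can be written with nonnegative coefficients in $p_1,\dots,p_K$. Homogenizing with $\sum_ip_i=1$ gives $\lambda\in\cP_m^+$ and $\lambda\cE\subset\cP_m$ for all large $m$.

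\paragraph{Part (ii).}
Suppose a criterion of order $m$ exists, with polynomial $\lambda$. Let $e=\deg Q$. Let $g$ be the larger of one and the highest degree of a polynomial part of an element of $\mathcal D$. The space $\mathcal D+\operatorname{span}\{1,x\}$ has dimension $J+1$, and its elements have the form $P/Q$ with $\deg P\le e+g$. Hence $J\le e+g$.

For $K\ge3$, the complex hyperplanes $\{p_i=\zeta\}$ are distinct for distinct pairs $(i,\zeta)$. Poles of different summands of $F_h$ therefore cannot cancel, so $\prod_iQ(p_i)$ divides $\lambda$.

Restrict to the line through the barycenter with direction $(K-1,-1,\dots,-1)$, parametrized by $t$. On this line, $\lambda$ is a nonzero polynomial of degree at least $Ke$. Some element of $\cE$ grows like $t^g$. For $g=1$ we take $p_1$. For $g\ge2$ we take a suitable $F_h$ and use $(K-1)^g+(K-1)(-1)^g\ne0$. Consequently
\[
m\ge Ke+g\ge J+(K-1)e .
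\]
Thus $m\ge J$, and equality forces $e=0$ and $g=J$. The converse is Example~\ref{ex:poly}.

\paragraph{Part (iii).}
If order $J$ were attainable, $\mathcal D+\operatorname{span}\{1,x\}$ would consist of all polynomials of degree at most $J$. The endpoint conditions would then put $x^2-x$ in $\mathcal D$. This is impossible, because every element of $\mathcal D$ has integral zero. The stated primitives have degree $J+1$, so Example~\ref{ex:poly} gives a criterion of that order.

\subsection{Proof of Corollary~\ref{cor:spline}}

Let $h_1$ be the Shannon primitive and $h_2,h_3,h_4$ the other three. Up to a constant factor,
\[
\gamma(x)=x\,\bigl(h_2''(x),h_3''(x),h_4''(x)\bigr).
\]
This curve is continuous, piecewise cubic and nonconstant on each piece, so it is finite-to-one. It lies in no affine plane, because $\gamma(0+)=0$ and its components are linearly independent.

We claim that $\gamma(x_1),\gamma(x_2),\gamma(x_3)$ are not collinear for some positive $x_1,x_2,x_3$ that sum to one. Suppose otherwise. Choose an interval $I_0=(1/3,1/3+\delta)\subset(1/3,1/2)$ that lies within one polynomial piece.

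If $\gamma(I_0)$ were not planar, then $\gamma$ would be an invertible linear image of $(x,x^2,x^3)$ on $I_0$, and any four of its points would be affinely independent. But take four distinct points of $I_0$ with $x_1+x_2=x_1'+x_2'$. The lines through the two corresponding chords both contain $\gamma(1-x_1-x_2)$, so the four points of the curve are coplanar. Hence $\gamma(I_0)$ lies in a plane.

Now suppose $\gamma(I_k)$ lies in this plane. Then so does $\gamma(1-x_1-x_2)$ whenever $x_1,x_2\in I_k$, $x_1+x_2<1$ and $\gamma(x_1)\ne\gamma(x_2)$. By continuity, the plane contains $\gamma(I_{k+1})$, where $I_{k+1}:=(1-2I_k)\cap(0,1)$. These intervals alternate between the two sides of $1/3$ and double in length until they equal $(0,1/3)$ and $(1/3,1)$. The whole curve is therefore planar. This contradiction proves the claim.

Non-collinearity is an open condition. Perturb the three numbers, and add small positive coordinates if $K>3$. This gives $p^*\in\Delta^\circ$ such that no coordinate is a knot and the points $\gamma(p_i^*)$ are distinct and not collinear. By Lemma~\ref{lem:irr}, the dictionary is irreducible near $p^*$.

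If a criterion existed with $p^*\in U$, we could restrict it to a small domain and apply Theorem~\ref{thm:rigid}. Then $\sum_i(h_2-h_1)(p_i)$ would be rational near $p^*$. The spline composite is polynomial there, so $\sum_ip_i\log p_i$ would be rational. Along the line $p_1=x$, $p_2=c-x$, however, its second derivative is $1/x+1/(c-x)$. The second derivative of a rational function has no simple pole, which is a contradiction.

\subsection{Proof of Theorem~\ref{thm:nested}}

\paragraph{Convexity.}
The inclusive value $z_s$ is the perspective of log-sum-exp, so it is convex in $(V,\omega_s)$. Every log-sum-exp of inclusive values is therefore convex. For $i\in s$, the function
\[
\ell_i(\xi):=\log\sum_{j\in s}e^{\xi_j}-\xi_i
\]
is convex and nonnegative. Both $e^x$ and $e^x-x$ are convex and nondecreasing on $[0,\infty)$. Taking perspectives shows that
\[
\frac{\omega_s}{\pi_i}=\omega_s\,e^{\ell_i(V/\omega_s)}
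\qquad\text{and}\qquad
\frac{\omega_s}{\pi_i}-z_s=\omega_s\,(e^{\ell_i}-\ell_i)(V/\omega_s)-V_i
\]
are jointly convex.

In Eqs.~\eqref{eq:nl3} and~\eqref{eq:nl5}, at most one logarithmic term is active for a given outcome. That term is a log-sum-exp of inclusive values minus a single $z_s$. If $s$ is a singleton, then $z_s$ is linear. Otherwise, the indicator guarantees that the loss also contains $\omega_s/\pi_i$ for some $i\in s$, and we pair these two terms. All remaining terms are convex or linear.

\paragraph{Consistency.}
Under $q$, the expectation of $\Psi_s$ is
\[
\omega_s\Bigl(\sum_{i\in s}\frac{q_i^2}{\pi_i}-q_s^2\Bigr)
=\omega_s\sum_{i\in s}\frac{(q_i-q_s\pi_i)^2}{\pi_i}.
\]
This is nonnegative, and it vanishes exactly when $\pi_i=q_i/q_s$ for all $i\in s$. Put $C_s=\sum_{i\in s}q_i^2>0$. The logarithmic terms in the two losses have expectations
\[
-C_s\sum_{s'}q_{s'}\log p_{s'}
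\qquad\text{and}\qquad
-\sum_{s\ne s'}C_sC_{s'}\Bigl(q_s\log\frac{p_s}{p_s+p_{s'}}+q_{s'}\log\frac{p_{s'}}{p_s+p_{s'}}\Bigr).
\]
Each is minimized exactly when all nest probabilities are correct. The risks are therefore minimized exactly when $p=q$, which proves (i).

\paragraph{Reduction of part (ii) to three alternatives.}
Let $s=\{1,\dots,k\}$ be a nontrivial nest, and write $\omega$ for its dissimilarity. Regard utilities as defined up to a common shift. Fix all other dissimilarities, and fix the utilities outside $s$ so that $\sum_{s'\ne s}e^{z_{s'}}=1$. Give each of the alternatives $2,\dots,k$ the utility $V_2-\omega\log(k-1)$.

This restriction is affine. Under it, the classes $\{1\}$, $\{2,\dots,k\}$ and the complement of $s$ follow the model with nests $\{1,2\}$ and $\{3\}$ and with $V_3=0$. The distributions within the classes are fixed. Averaging over them turns a criterion for the original model into one of the same order for the three-alternative model.

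\paragraph{The three-alternative model.}
Suppose a criterion of order two exists, and index its outcomes by unordered pairs. Use the coordinates $t=(V_1-V_2)/\omega$ and $z=z_s$. With $\varphi(t)=\log(1+e^t)$, $\sigma=\varphi'(t)$ and $\bar\sigma=1-\sigma$, we have
\[
V_1=z+\omega\{t-\varphi(t)\},\qquad V_2=z-\omega\varphi(t),\qquad
(p_1,p_2,p_3)\propto(e^z\sigma,\ e^z\bar\sigma,\ 1).
\]
By Lemma~\ref{lem:structure}, $L_y$ is affine in $\omega$ for fixed $(t,z)$. Moreover, $\partial_zL_y=u_{y,1}+u_{y,2}$ does not depend on $\omega$, and $\partial_tL_y=\omega(\bar\sigma u_{y,1}-\sigma u_{y,2})$ is proportional to $\omega$. Hence
\[
L_y=A_y(z)+\omega B_y(t),
\]
where $A_y$ and $B_y$ have locally Lipschitz derivatives on $\R$. Stationarity of the risk gives, for all $(t,z)$,
\[
\sum_yP_p(y)A_y'=\sum_yP_p(y)B_y=\sum_yP_p(y)B_y'=0 .
\]

Comparing powers of $e^z$ yields
\[
B_{33}=0,\qquad \sigma B_{13}+\bar\sigma B_{23}=0,\qquad
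\sigma^2B_{11}+2\sigma\bar\sigma B_{12}+\bar\sigma^2B_{22}=0,
\]
together with the same equations for the derivatives $B_y'$. Differentiating the displayed equations and subtracting gives $B_{13}=B_{23}=0$, $B_{11}=-e^{-t}B_{12}$ and $B_{22}=-e^tB_{12}$. The part of $R_q$ that depends on $t$ is therefore
\[
-\omega B_{12}(t)\,(e^{-t/2}q_1-e^{t/2}q_2)^2 .
\]
This vanishes at the true value of $t$, so it must be nonnegative. As $q$ is arbitrary, $B_{12}\le0$ on $\R$.

Next fix $\omega$, and differentiate $L_y$ twice along a line in the utility plane that is tangent to a level set of $z$. Convexity gives
\begin{equation}\label{eq:curv}
A_y'(z)\sigma'(t)+B_y''(t)\ge0
\end{equation}
for almost every $t$ and, by continuity, for every $z$. In particular, $A_{13}'$, $A_{23}'$ and $A_{33}'$ are nonnegative.

Finally, homogenize the equation $\sum_yP_p(y)A_y'=0$ in $(\sigma,\bar\sigma)$ and compare coefficients. This gives
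\begin{equation}\label{eq:A}
e^{2z}A_{ij}'+e^z(A_{i3}'+A_{j3}')+A_{33}'=0\qquad(i,j\in\{1,2\}).
\end{equation}
Thus $A_{12}'\le0$, and Eq.~\eqref{eq:curv} shows that $B_{12}$ is convex. A convex function on $\R$ that is bounded above is constant, so $B_{12}''=0$. Eq.~\eqref{eq:curv} now gives $A_{12}'=0$. Eq.~\eqref{eq:A} then forces $A_{13}'=A_{23}'=A_{33}'=0$, and in turn $A_{11}'=A_{22}'=0$. The risk does not depend on $z$, so it does not determine $p_3$. This contradicts Definition~\ref{def:crit} and proves (ii).

\end{document}
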